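# Guardian Normal Form by Shuffling: A Short Proof under Explicit Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Jin, Zhang, Zhang and Das on versatile publishing says that sub-tables in *Guardian Normal Form* (GNF) jointly satisfy all given privacy rules. We give a short proof that cuts the microdata into three vertical strips and shuffles their rows. We assume that the tables are anonymized separately, that the prior has i.i.d. rows and factors over the published schema, that forgetting information cannot cause a breach, and that the release is safe against an adversary who knows nothing about the target. The original definition of GNF then suffices for guardians that are unmodified or bucketized on the protected attribute. Other guardians must remain safe when three of their marginals are disclosed. Some such condition is unavoidable, since a six-row example refutes the unrestricted statement. We also prove the completeness theorem for rule inference under the generic privacy measure, using an identity matrix.

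**Keywords:** Versatile publishing, Guardian normal form, Bucketization, Exchangeability

## 1. INTRODUCTION

A publisher of microdata, such as the patient records in Table 1, may have to enforce several *privacy rules* at once. A rule $\mathcal Q\nrightarrow S$ asks that a person's attribute $S$ stay hidden from an adversary who knows that person's attributes $\mathcal Q$. Jin et al. [6] publish several anonymized sub-tables, arranged so that each rule either has disconnected sides or is protected by one *guardian* table. Their Theorem 4.1 states that this arrangement, GNF, satisfies every rule.

**Table 1: A microdata table**

| hospital | gender | disease |
|---|---|---|
| 1 | F | HIV |
| 2 | M | HIV |
| 2 | F | flu |
| 3 | M | flu |
| 1 | F | diabetes |
| 3 | M | diabetes |

### 1.1 Motivation

The theorem rests on the claim that the other tables add nothing to what the guardian reveals. The proof in [6, Appendix A] goes through two lemmas, a Bayes expansion and a chain of conditional independence statements. Two of its steps need repair.

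First, it treats the attributes of $\mathcal Q$ outside the guardian as unreachable from $S$. This fails in Table 4 of [6], where ICD-9-CM reaches race through gender. Second, its equation (14) asserts the central claim on the strength of graph separation, which is not enough.

### 1.2 Challenges to a Proof

Take Table 1, the uniform prior, and the rule {hospital, gender} $\nrightarrow$ disease. Use 2-diversity, so no posterior probability may exceed $1/2$. Publish a table $G$ that groups the rows by disease and shuffles *gender* within each group.

Given $G$, the eight ways to assign the genders are equally likely. Each hospital lies in two groups, so each (hospital, gender) pair leaves two equally likely diseases. Thus $G$ satisfies the rule.

Now also publish the projection on (hospital, gender). It omits disease, so $G$ is a guardian according to [6, Definition 4]. But the projection shows that hospital 1 has only women and hospital 3 only men. This resolves every group, and the man in hospital 2 is known to have HIV.

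Hence the theorem is false if guardians may be anonymized arbitrarily. Here the guardian hid a marginal that another table disclosed. We show that, under the assumptions of §2, this is the only obstruction.

### 1.3 Summary of Contributions

- We prove the GNF theorem by one shuffling argument, under assumptions (A1)–(A4) below, with each guardian tested against an adversary who knows three of its marginals. For bucketization on the protected attribute, the method implemented in [6], this test is exactly the original one.
- We prove the completeness theorem for the generic privacy measure [6, Theorem 3.1] with $|\mathcal Q|+1$ binary rows, in place of an exponentially large parity table.

No result of [6] is used. We fix the model in §2, treat inference in §3 and prove the main theorem in §4, which does not depend on §3. Related work is in §5 and closing remarks are in §6.

## 2. VERSATILE PUBLISHING

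### 2.1 Notations

The microdata table $T$ has one row per individual and attributes with finite domains. Let $t$ be the row of a fixed individual. For a set $X$ of attributes, $T[X]$ is the projection with its row order, and $\mathrm{bag}(X)$ is the multiset of its rows.

The release is $\mathcal T^*=(T_1^*,\dots,T_d^*)$, where $T_j^*$ has a fixed attribute set $\mathcal A_j$. An unpublished attribute is regarded as a fully suppressed one-column table.

### 2.2 Adversary Model

The probability space is left unspecified in [6]. We use the following one.

**(A1) Separate anonymization.** Each $T_j^*$ is computed from $\mathrm{bag}(\mathcal A_j)$ by a known algorithm with its own random coins.

**(A2) Factoring prior.** The rows are drawn independently from a distribution $p(x)=\prod_j p_j(x[\mathcal A_j])$, where the $p_j$ are nonnegative functions.

Assumption (A2) includes the uniform prior and all priors with independent attributes. It also allows correlations within published tables. Some restriction of this kind is necessary: if the prior says that $A=S$, publishing $A$ and $S$ separately protects nothing.

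By Bayes' rule,

$$\Pr(T\mid\mathcal T^*)\ \propto\ \prod_j f_j\big(\mathrm{bag}(\mathcal A_j)\big),\tag{1}$$

where $f_j=\Pr(T_j^*\mid \mathrm{bag}(\mathcal A_j))\prod_{r\in T}p_j(r[\mathcal A_j])$. The function $f_j$ depends on the release only through $T_j^*$.

### 2.3 Privacy Guarantee

We use the generic measure of [6], attributed there to Kifer [7]. It consists of a function $\delta$ of two distributions and a threshold $b$.

**DEFINITION 1.** *(Satisfaction) An observation $O$ satisfies $\mathcal Q\nrightarrow S$, where $S\notin\mathcal Q$, if*

$$\delta\big(P(t[S]\mid t[\mathcal Q]),\ P(t[S]\mid t[\mathcal Q],O)\big)\le b$$

*for every value of $t[\mathcal Q]$ that is possible given $O$. For a statistic $H$ of $T$, we say that $O$ satisfies the rule **given $H$** if $(O,H)$ satisfies it for every value of $H$ that is possible given $O$.*

**(A3) Forgetting is harmless.** A satisfied rule remains satisfied when attributes are dropped from its left side, or when a given statistic is withdrawn.

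**(A4) Single attributes are safe.** The release satisfies $\emptyset\nrightarrow S$ for each protected attribute $S$.

The original proof also drops attributes as in (A3), and it assumes (A4) as its inequality (6). For unmodified guardians and those bucketized on $S$, we need only this first half of (A3).

Forgetting replaces a posterior by an average of posteriors. So (A3) holds whenever the guarantee confines the posterior to a fixed convex set. Examples are $\ell$-diversity (all probabilities at most $1/\ell$), $t$-closeness to a fixed distribution, and, for priors with independent attributes, every $\delta$ that is convex in its second argument.

## 3. INFERENCE FOR PRIVACY RULES

A rule is *inferred* from a set $\mathcal R$ of rules if every release that satisfies $\mathcal R$ also satisfies that rule, for every prior and measure obeying (A3). As in [6], one instance of the generic measure therefore suffices to refute an inference.

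**THEOREM 3.1.** *(Completeness) In this sense, $\mathcal Q\nrightarrow S$ is inferred from $\mathcal R$ if and only if $\mathcal R$ contains a rule $\mathcal Q'\nrightarrow S$ with $\mathcal Q\subseteq\mathcal Q'$.*

PROOF. Sufficiency is (A3). For necessity, let $\delta$ be total variation distance and let $b=1/2$. Under the prior, let the attributes be independent bits, all fair except that $\Pr(S=1)=1/4$. Publish the rows $e_A$ of the identity matrix on the columns $\mathcal Q\cup\{S\}$, with zeros in all other columns. Given this release, $t$ is a uniformly random one of these rows.

Only $e_S$ vanishes on $\mathcal Q$. So $t[\mathcal Q]=0$ forces $t[S]=1$, and $\mathcal Q\nrightarrow S$ fails.

If a rule $\mathcal Q'\nrightarrow S$ omits some $A\in\mathcal Q$, then $e_S$ and $e_A$ agree on $\mathcal Q'$. The posterior probability of $t[S]=1$ is then at most $1/2$, and the rule holds. Every rule with another right side holds because all distributions on $\{0,1\}$ are within $1/2$ of a fair bit. □

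The witness in [6] also shows completeness when the measure is fixed to 2-diversity. Appendix A.1 recovers this for every $\ell\ge2$.

## 4. GUARDIAN NORMAL FORM

### 4.1 Definition of GNF

Join two attributes when a published table contains both. An attribute is *reachable* from a set if a path, possibly of length zero, leads to it from that set.

Fix a rule $\mathcal Q\nrightarrow S$ and a published table $G$ with attribute set $V$. Let $W$ consist of the attributes of $V\setminus\{S\}$ that are reachable from $\mathcal Q$ without using $G$. Put

$$U=V\setminus(W\cup\{S\}),\qquad H=\big(\mathrm{bag}(W),\ \mathrm{bag}(U),\ \mathrm{bag}(S)\big).$$

**DEFINITION 2.** *(Guardian, GNF) The table $G$ is a guardian of $\mathcal Q\nrightarrow S$ if*

*(i) $S\in V$;*

*(ii) $G$ satisfies $W\nrightarrow S$ given $H$; and*

*(iii) deleting $S$ from $G$ makes $S$ unreachable from $\mathcal Q$.*

*A release is in GNF if, for each rule, either $S$ is unreachable from $\mathcal Q$ or the rule has a guardian.*

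The only addition to the definition in [6] is "given $H$" in (ii). It excludes the example of §1.2.

If $G$ is unmodified, or bucketized with $S$ as its sensitive attribute [12], then $G$ already displays $H$, and the possible values of $t[W]$ are those that occur in $T$. The two definitions then coincide. Appendix A.2 treats generalization and randomization.

### 4.2 The Main Theorem

The idea is to tell the adversary the contents of three strips of $T$, but not how their rows line up. Only the guardian then carries any further information.

**THEOREM 4.1.** *Under (A1)–(A4), a release in GNF (Definition 2) satisfies all the privacy rules.*

PROOF. Fix a rule $\mathcal Q\nrightarrow S$.

Suppose that $S$ is unreachable from $\mathcal Q$. The prior and (1) both factor over connected components, so $t[\mathcal Q]$ and $t[S]$ are independent under both. The rule reduces to (A4).

Otherwise, let $G$ be a guardian and let $f$ be its factor in (1).

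**Cut.** Without using $G$, let $L$ be the attributes reachable from $\mathcal Q$, let $R$ be those reachable from $S$, and let $M$ be the rest. By (iii), $L$ and $R$ are disjoint. A path from $\mathcal Q$ to $S$ must therefore use $G$, so $W\neq\emptyset$. No $B\in V\setminus\{S\}$ lies in $R$, since the route from $\mathcal Q$ through $W$ and $B$ to $S$ would contradict (iii). Thus the strips $L,M,R$ meet $V$ in $W,U,\{S\}$, and every table other than $G$ lies within one strip.

**Shuffle.** Reveal

$$Z=\big(\mathrm{bag}(L),\ \mathrm{bag}(M),\ \mathrm{bag}(R),\ t[L]\big).$$

The tables compatible with $Z$ arise by permuting the rows of each strip separately, with $t[L]$ held in place. On these tables, every factor of (1) except $f$ is constant. So, given $Z$ and $\mathcal T^*$, the law of $T$ is that of three independent uniform shuffles, reweighted by $f$.

**Erase.** Erase the columns outside $V$. Erasing commutes with shuffling, and $f$ involves only $V$. So the law of $T[V]$ is that of independent uniform shuffles of the three bags in $H$, with $t[W]$ held in place, reweighted by $f$. This law depends only on $t[W]$, $H$ and $G$, so averaging over the remaining information leaves it unchanged. Hence

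$$P(t[S]\mid t[L],H,\mathcal T^*)=P(t[S]\mid t[W],H,G).\tag{2}$$

The priors agree too. Indeed, $p$ is a function of the attributes in $L$ times a function of those in $W\cup M\cup R$, so $P(t[S]\mid t[L])=P(t[S]\mid t[W])$.

By (ii), $\mathcal T^*$ therefore satisfies $L\nrightarrow S$ given $H$. Since $\mathcal Q\subseteq L$, (A3) gives $\mathcal Q\nrightarrow S$. □

## 5. RELATED WORK

GNF and the original forms of both theorems are due to Jin et al. [6]. So is the plan of comparing the full posterior with the guardian's and then dropping attributes. We know of no other earlier proof of the GNF theorem. Our contribution to it is the three-strip argument for (2), which also identifies the condition on $H$.

Kifer and Gehrke [8] studied the privacy of multiple anonymized marginals through decomposable log-linear models. Our proof needs neither decomposability nor a formula for the fitted distribution. The passage from factorization to independence is standard for graphical models [9].

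Permuting values within buckets, and granting the adversary extra knowledge to simplify the analysis, both appear in Martin et al. [10]. The example of §1.2 is a composition attack in the sense of Ganta et al. [5]. De Capitani di Vimercati et al. [3] describe a related danger for pairwise associations between fragments.

Väänänen [11] proved a counterpart of Theorem 3.1 for anonymity atoms, using an exponentially large grid that we borrow in Appendix A.1. The device in §3, one base row accompanied by rows that agree with it on prescribed columns, is familiar from Armstrong relations [1, 2].

## 6. CONCLUSION

Under (A1)–(A4), the GNF guarantee follows from the fact that shuffling rows commutes with erasing columns. The original definition suffices for guardians that are unmodified or bucketized on the protected attribute. It does not suffice for arbitrary guardians, and testing them with three marginals disclosed repairs it.

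## 7. REFERENCES

[1] W. W. Armstrong. Dependency structures of data base relationships. In *IFIP Congress*, 1974.

[2] C. Beeri, M. Dowd, R. Fagin, and R. Statman. On the structure of Armstrong relations for functional dependencies. *J. ACM*, 31(1), 1984.

[3] S. De Capitani di Vimercati, S. Foresti, S. Jajodia, G. Livraga, S. Paraboschi, and P. Samarati. Extending loose associations to multiple fragments. In *DBSec*, 2013.

[4] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[5] S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *KDD*, 2008.

[6] X. Jin, M. Zhang, N. Zhang, and G. Das. Versatile publishing for privacy preservation. In *KDD*, 2010. Numbering refers to the technical report.

[7] D. Kifer. Attacks on privacy and deFinetti's theorem. In *SIGMOD*, 2009.

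[8] D. Kifer and J. Gehrke. Injecting utility into anonymized datasets. In *SIGMOD*, 2006.

[9] S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

[10] D. J. Martin, D. Kifer, A. Machanavajjhala, J. Gehrke, and J. Y. Halpern. Worst-case background knowledge for privacy-preserving data publishing. In *ICDE*, 2007. arXiv:0705.2787.

[11] J. Väänänen. An atom's worth of anonymity. arXiv:2210.07834, 2022.

[12] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. In *VLDB*, 2006.

## APPENDIX

## A. SUPPLEMENTARY PROOFS

The proofs of Theorems 3.1 and 4.1 do not depend on this appendix.

### A.1 Completeness for ℓ-Diversity

Fix an integer $\ell\ge2$ and the uniform prior. Start with all rows over $\{0,\dots,\ell\}$, delete those with $r[\mathcal Q]=0$ and $r[S]\ne0$, and publish the rest. For $\ell=2$ this is the table in [11, Theorem 3]. It violates $\mathcal Q\nrightarrow S$.

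Consider a rule $\mathcal Q'\nrightarrow S'$ and the grid rows with a given value on $\mathcal Q'$. Before deletion, each value of $S'$ occupies a fraction $1/(\ell+1)$ of them.

- If $\mathcal Q\not\subseteq\mathcal Q'$, at most a fraction $1/(\ell+1)$ of these rows is deleted. No frequency then exceeds $1/\ell$.
- If $\mathcal Q\subseteq\mathcal Q'$ and $S'\neq S$, the deletion does not involve $S'$, which stays uniform.

So Theorem 3.1 also holds with the measure fixed to $\ell$-diversity. □

### A.2 Other Kinds of Guardian

**Generalization.** Suppose that the prior has independent attributes and that the safe posteriors form a fixed convex set. Let $G$ replace the non-$S$ part of each row by its cell in a fixed partition. Suppose that each nonempty cell has a safe $S$-histogram, which is the usual single-table requirement.

Permuting $S$-values within a cell changes neither the prior probability nor $G$. So, given $G$ and all of $T[V\setminus\{S\}]$, the law of $t[S]$ is the histogram of $t$'s cell. These data determine $t[W]$ and $H$. Hence $P(t[S]\mid t[W],H,G)$ is an average of safe histograms, and (ii) holds. □

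**Randomization.** Suppose that $G$ randomizes $S$, for example as in [4], and keeps its other columns exact. Suppose also that $S$ occurs in no other table, so that $R=\{S\}$.

In the proof of Theorem 4.1, omit the third bag from both $Z$ and $H$. Replace the third shuffle by a uniformly random $S$-column. Only $f$ involves that column, so the rest of the proof is unchanged. The two remaining bags of $H$ are displayed by $G$, and the original condition (ii) suffices. □
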